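\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\trace}{\mathop{\mathrm{trace}}}
\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Validity of robust adaptive Metropolis]{A short proof of the validity
of the robust adaptive Metropolis algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

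\begin{abstract}
The robust adaptive Metropolis (RAM) algorithm of Vihola [Stat.\ Comput.\ 22
(2012) 997--1008] satisfies a strong law of large numbers on the event that its
adaptation is stable. The original proof rests on geometric ergodicity and on
the regularity of solutions of the Poisson equation. This paper gives a
self-contained proof which uses no ergodic theorem for Markov chains. The
Poisson equation is replaced with an inequality having an explicit bounded
solution, built from a finite Ces\`aro mean and its square. The same inequality
yields the convergence of the adaptation for elliptically symmetric targets.
Both results are obtained at full strength, under slightly weaker assumptions
than the original ones.
\end{abstract}

\maketitle

\section{Introduction}

Let $\pi$ be a probability density on $\R^d$. A Markov chain Monte Carlo (MCMC)
algorithm produces random points $X_1,X_2,\ldots$, and it is valid for a
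function $f$ if, almost surely,
\begin{equation}
  \frac1n\sum_{k=1}^n f(X_k)\xrightarrow{n\to\infty}
  \pi(f)\defeq\int_{\R^d}f(x)\pi(x)\,\ud x.
  \label{eq:slln}
\end{equation}
Adaptive algorithms, beginning with the adaptive Metropolis algorithm
\cite{hst}, tune their transition kernel during the run. The points then no
longer form a Markov chain, and \eqref{eq:slln} needs a separate argument.

The robust adaptive Metropolis (RAM) algorithm \cite{ram} tunes the shape matrix
$R$ of a random walk Metropolis kernel $P_R$ by means of the observed acceptance
probabilities. The main theorem of \cite{ram} (Theorem 17 in the arXiv
numbering) is that \eqref{eq:slln} holds on the event that the shape matrices
neither degenerate nor blow up. Its companion (Theorem 18) is that they converge
on this event if $\pi$ is elliptically symmetric with a non-increasing profile.

The proof in \cite{ram} applies the theory of Andrieu and Moulines \cite{am}, as
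developed in \cite{sv}. Drift and minorisation conditions give geometric
ergodicity, uniformly in $R$, through a quantitative theorem such as that of
\cite{mt}. This solves the Poisson equation $G_R-P_RG_R=f-\pi(f)$. The kernels,
and then the unbounded solutions $G_R$, are shown to be Lipschitz in $R$ in
weighted norms, and a martingale decomposition completes the argument. The
convergence of the adaptation needs, in addition, a general theorem on stochastic
approximation \cite{amv}.

The most accessible account of this method known to us is that of Laitinen and
Vihola \cite{lv}. Its main line assumes simultaneous uniform ergodicity, and its
Corollary 17 covers RAM with a compact state space, a Gaussian proposal and
bounded $f$. The work closest to ours is that of Atchad\'e and Fort \cite{af},
who replace the Poisson equation with a resolvent and need no rate of decay for
the adaptation. They assume, however, that $P_R^n(x,\cdot)$ converges to $\pi$
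uniformly in $R$ and locally uniformly in $x$. The coupling approach \cite{rr},
including its recent version based on tightness \cite{chotard}, also takes the
ergodicity of the kernels as an input.

The present paper shows that nothing needs to be known about the convergence of
$P_R^n$. For a bounded centred $f$, we write down a \emph{bounded} function $G$,
involving finitely many powers of $P_R$, such that
\[
  f\le G-P_RG+6\epsilon+\epsilon^{-1}\ind{K^c},
\]
where $K$ is a large bounded set (Proposition \ref{prop:key}). The term
$G-P_RG$ averages to zero, so it only remains to see that the process spends
little time outside $K$. Geometric ergodicity, the Poisson equation, the weighted
norms and the Lipschitz estimates all disappear. We retain the martingale
decomposition of \cite{am} and a drift inequality, and prove both in full.

Section \ref{sec:algorithm} recalls the algorithm, and Section \ref{sec:stable}
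identifies its stable point for elliptical targets. Section \ref{sec:validity}
and Appendix \ref{app:drift} contain the entire proof of the main theorem.
Appendix \ref{app:convergence} proves the convergence of the adaptation, and it
is the only proof which uses Section \ref{sec:stable}.

\section{Algorithm}
\label{sec:algorithm}

Fix a spherically symmetric density $q$, a target acceptance rate
$\alpha_*\in(0,1)$ and step sizes $\eta_n\in[0,1]$. Put
$\X\defeq\{x:\pi(x)>0\}$ and $\alpha(x,y)\defeq\min\{1,\pi(y)/\pi(x)\}$. The
process starts from a fixed $X_1\in\X$ and a fixed lower triangular $S_1$ with
positive diagonal. For $n\ge2$,
\begin{enumerate}[({R}1)]
\item draw $U_n\sim q$ independently of the past, and put
  $Y_n\defeq X_{n-1}+S_{n-1}U_n$;
\item put $X_n\defeq Y_n$ with probability $\alpha_n\defeq\alpha(X_{n-1},Y_n)$,
  and $X_n\defeq X_{n-1}$ otherwise;
\item let $S_n$ be the Cholesky factor of
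  \begin{equation}
    S_{n-1}\Big(I+\eta_n(\alpha_n-\alpha_*)\frac{U_nU_n^T}{\|U_n\|^2}\Big)
    S_{n-1}^T.
    \label{eq:update}
  \end{equation}
\end{enumerate}
The eigenvalues of the middle factor are at least $1-\alpha_*$, so
$R_n\defeq S_nS_n^T$ is positive definite.

By spherical symmetry, $SU_n$ has the density
$q_R(z)\defeq\det(R)^{-1/2}q(R^{-1/2}z)$, where $R=SS^T$. Hence, given the
history $\cF_n$ up to time $n$, the point $X_{n+1}$ has the law
$P_{R_n}(X_n,\cdot)$, where
\begin{equation}
  P_Rf(x)\defeq f(x)+\int_{x+z\in\X}
  \alpha(x,x+z)\big(f(x+z)-f(x)\big)q_R(z)\,\ud z.
  \label{eq:kernel}
\end{equation}
Each $P_R$ leaves $\pi$ invariant, because $\pi(x)\alpha(x,y)q_R(y-x)$ is
symmetric in $x$ and $y$. The process stays in $\X$, and complements of sets are
taken in $\X$.

\section{Stable points}
\label{sec:stable}

The mean field of the update \eqref{eq:update} depends on $S$ only through
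$R=SS^T$. It is
\[
  h(R)\defeq\E\Big[\big(\alpha(X,X+Z)-\alpha_*\big)
  \frac{ZZ^T}{Z^TR^{-1}Z}\Big],
\]
with $X\sim\pi$ and $Z\sim q_R$ independent. The next result combines Theorems 7
and 11 of \cite{ram}. The sign argument is Vihola's, shortened by taking a single
trace.

\begin{theorem}
\label{th:stable}
Let $\pi(x)=\det(\Sigma)^{-1}\psi(\|\Sigma^{-1}x\|)$, with $\Sigma$ symmetric and
positive definite.
\begin{enumerate}[(i)]
\item For some $\theta_*>0$, the matrix $R_*\defeq\theta_*^2\Sigma^2$ satisfies
  $h(R_*)=0$.
\item If $\psi$ is non-increasing, then
  $\phi(R)\defeq\trace\big[(R_*^{-1}-R^{-1})h(R)\big]<0$ for every positive
  definite $R\ne R_*$. In particular, $R_*$ is the only root of $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U\sim q$, let $e_1$ be the first coordinate vector, and define
\[
  a(r)\defeq\int\min\{\psi(\|x\|),\psi(\|x+re_1\|)\}\,\ud x,
  \qquad g(\theta)\defeq\E\,a(\theta\|U\|).
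\]
A change of variables gives $\E\,\alpha(X,X+z)=a(\|\Sigma^{-1}z\|)$. The
direction $v\defeq U/\|U\|$ is uniform and independent of $\|U\|$, so
\[
  h(R)=\E\big[\big(g(\|\Sigma^{-1}R^{1/2}v\|)-\alpha_*\big)
  R^{1/2}vv^TR^{1/2}\big].
\]
The function $a$ is continuous, since translation is continuous in $L^1$.
Moreover, $a(0)=1$ and $a(r)\le2\int_{\|x\|\ge r/2}\psi(\|x\|)\,\ud x\to0$ as
$r\to\infty$. By dominated convergence, $g$ is continuous with the same limits.
Any $\theta_*$ with $g(\theta_*)=\alpha_*$ proves (i).

If $\psi$ is non-increasing, splitting the integral at $x_1=-r/2$ gives
$a(r)=\int_{|x_1|>r/2}\psi(\|x\|)\,\ud x$. The integrand is positive exactly on a
centred ball or on all of $\R^d$. Therefore $a$, and with it $g$, decreases
strictly as long as it is positive, and $g(\theta)-\alpha_*$ has the sign of
$\theta_*-\theta$. With $T\defeq\|R_*^{-1/2}R^{1/2}v\|$,
\[
  \phi(R)=\E\big[(g(\theta_*T)-\alpha_*)(T^2-1)\big].
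\]
The integrand is negative unless $T=1$, and $T^2=v^TR^{1/2}R_*^{-1}R^{1/2}v$
equals one almost surely only if $R=R_*$.
\end{proof}

\section{Validity}
\label{sec:validity}

We begin with the conditions on the proposal and on the target.

\begin{assumption}
\label{a:proposal}
The spherically symmetric density $q$ is continuous and positive.
\end{assumption}

\begin{assumption}
\label{a:target}
One of the following holds.
\begin{enumerate}[(i)]
\item Both the function $\pi$ and the set $\X$ are bounded.
\item The function $\pi$ is positive and continuously differentiable on $\R^d$,
  and
  \[
    \lim_{\|x\|\to\infty}\frac{x}{\|x\|}\cdot\nabla\log\pi(x)=-\infty,
    \qquad
    \limsup_{\|x\|\to\infty}\frac{x}{\|x\|}\cdot
    \frac{\nabla\pi(x)}{\|\nabla\pi(x)\|}<0.
  \]
\end{enumerate}
\end{assumption}

Let $\Omega_0$ be the event that the eigenvalues of $R_1,R_2,\ldots$ are bounded
away from zero and infinity.

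\begin{theorem}
\label{th:slln}
Let Assumptions \ref{a:proposal} and \ref{a:target} hold, and let $\eta_n\to0$.
Let $f$ be a Borel function with $\sup_{\X}|f|\pi^p<\infty$ for some $p\in[0,1)$.
Then \eqref{eq:slln} holds almost surely on $\Omega_0$.
\end{theorem}

\begin{theorem}
\label{th:convergence}
Let Assumptions \ref{a:proposal} and \ref{a:target} hold, and let $\pi$ be as in
Theorem \ref{th:stable}\,(ii). If the $\eta_n$ are non-increasing,
$\sum_n\eta_n=\infty$ and $\eta_n\log n\to0$, then $R_n\to R_*$ almost surely on
$\Omega_0$.
\end{theorem}

\begin{remark}
These statements contain Theorems 17 and 18 of \cite{ram}. There the targets are
the same, $q$ is Gaussian or Student, and the stability event lies in $\Omega_0$
up to a null set. The step sizes are non-increasing with
$\sum_k\eta_k/k<\infty$, whence
\[
  \big(\tfrac12+o(1)\big)\eta_n\log n
  \le\sum_{\sqrt n\le k\le n}\frac{\eta_k}{k}\to0.
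\]
The growth condition is printed in \cite{ram} as $\sup_\X|f|\pi^{-p}<\infty$,
apparently with a sign misprint. As $\pi$ is bounded, Theorem \ref{th:slln}
covers both readings.
\end{remark}

\subsection{Reduction to a compact set}
\label{sec:reduction}

For an integer $J$, let $\Sp$ be the compact set of symmetric matrices with
eigenvalues in $[1/J,J]$, and take $J$ so large that $R_1\in\Sp$. As in
\cite{sv,ram}, constrain the algorithm by keeping $S_n=S_{n-1}$ whenever the
matrix \eqref{eq:update} is not in $\Sp$. Driven by the same random variables,
the two processes agree on the event that the original $R_n$ never leave $\Sp$.
These events increase to $\Omega_0$ as $J\to\infty$. So we fix $J$ and consider
from now on the constrained process, for which
\begin{equation}
  R_n\in\Sp\qquad\text{and}\qquad\|R_n-R_{n-1}\|\le J\eta_n\to0.
  \label{eq:slow}
\end{equation}
Assumption \ref{a:proposal} and Scheff\'e's lemma give the following.
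\begin{enumerate}[({Q}1)]
\item For each $L$, the values $q_R(z)$ with $R\in\Sp$ and $\|z\|\le L$ lie
  between two positive constants. Also,
  $\sup_{R\in\Sp}\int_{\|z\|>L}q_R(z)\,\ud z\to0$ as $L\to\infty$.
\item The map $R\mapsto q_R$ is continuous from $\Sp$ to $L^1(\R^d)$.
\end{enumerate}

Let $\cC$ be the algebra of bounded Borel functions $G:\Sp\times\X\to\R$ for
which $R\mapsto G(R,\cdot)$ is continuous in the supremum norm, and write
$PG(R,\cdot)\defeq P_R[G(R,\cdot)]$. By \eqref{eq:kernel},
$\|P_Rf-P_{R'}f\|_\infty\le2\|f\|_\infty\|q_R-q_{R'}\|_1$, so $P$ maps $\cC$
into itself. Call $F\in\cC$ \emph{centred} if $\pi(F(R,\cdot))=0$ for every $R$.

\subsection{Two inequalities}

The first inequality replaces the ergodic theory of the kernels. Its ingredients
are classical: the Ces\`aro mean from the proof of the mean ergodic theorem, and
the `carr\'e du champ' identity in \eqref{eq:gamma}. The point is that the error
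left by the first is controlled, through the second, by another term of the form
$G-PG$.

\begin{proposition}
\label{prop:key}
Suppose that $\pi$ is bounded and that $F\in\cC$ is centred, with $|F|\le1$. Let
$\epsilon>0$, and let $K\subset\X$ be a bounded Borel set with
$\pi(K^c)\le\epsilon^2$. Then there is $G\in\cC$ such that
\begin{equation}
  F\le G-PG+6\epsilon+\epsilon^{-1}\ind{K^c}
  \qquad\text{on }\Sp\times\X.
  \label{eq:key}
\end{equation}
\end{proposition}

\begin{proof}
Since $\alpha(x,y)\ge\pi(y)/\sup\pi$, (Q1) gives $c>0$ with
$\alpha(x,y)q_R(y-x)\ge c\,\pi(y)$ for all $x,y\in K$ and $R\in\Sp$. Take an
integer $N\ge4/(c\epsilon^2)$ and put
\[
  u\defeq\frac1N\sum_{j=0}^{N-1}P^jF,
  \qquad
  G_0\defeq\frac1N\sum_{j=0}^{N-1}\sum_{i=0}^{j-1}P^iF.
\]
Then $F=G_0-PG_0+u$, the function $u$ is centred, $|u|\le1$ and $|u-Pu|\le2/N$.
Dropping $R$ from the notation and expanding the square, we get
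\begin{equation}
  \Gamma\defeq\int\big(u(y)-u(\cdot)\big)^2P(\cdot,\ud y)
  =P(u^2)-u^2+2u(u-Pu)\le P(u^2)-u^2+c\epsilon^2.
  \label{eq:gamma}
\end{equation}
For $x\in K$, use $\pi(u)=0$ and Jensen's inequality, and then split the integral
over $K$ and $K^c$:
\[
  u(x)^2\le\int\big(u(y)-u(x)\big)^2\pi(y)\,\ud y
  \le c^{-1}\Gamma(x)+4\epsilon^2.
\]
On $K^c$ we have $u^2\le1$ and $\Gamma\ge0$. Hence, everywhere,
\[
  u^2\le c^{-1}\big(P(u^2)-u^2\big)+5\epsilon^2+\ind{K^c}.
\]
As $u\le\epsilon+u^2/\epsilon$, the function $G\defeq G_0-u^2/(c\epsilon)$
satisfies \eqref{eq:key}.
\end{proof}

The second inequality is the familiar drift condition, which we need only to
bound the time spent in the tails. Its proof is given in Appendix
\ref{app:drift}.

\begin{proposition}
\label{prop:drift}
Under Assumptions \ref{a:proposal} and \ref{a:target}, the density $\pi$ and the
sets $K_t\defeq\{\pi\ge t\}$, $t>0$, are bounded. For each $r\in(0,1)$, the
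function $V\defeq\pi^{-r}$ on $\X$ has $\pi(V)<\infty$, and there are
$\kappa\in(0,1)$ and $b\in(0,\infty)$ such that
\begin{equation}
  P_RV\le(1-\kappa)V+b\qquad\text{for all }R\in\Sp.
  \label{eq:drift}
\end{equation}
\end{proposition}

Taking expectations in \eqref{eq:drift} and iterating, we obtain
\begin{equation}
  \sup_k\E\big[\pi(X_k)^{-r}\big]<\infty\qquad\text{for every }r\in(0,1).
  \label{eq:moments}
\end{equation}

\subsection{The law of large numbers}

We use Chow's strong law \cite[Theorem 2.18]{hh} in the following form: if $D_k$
are martingale differences with $\sup_k\E|D_k|^s<\infty$ for some $s>1$, then
$n^{-1}\sum_{k\le n}D_k\to0$ almost surely.

\begin{proof}[Proof of Theorem \ref{th:slln}]
Write $\av{H}\defeq\limsup_n n^{-1}\sum_{k=1}^nH(R_k,X_k)$. All the statements
below hold almost surely, with $\epsilon$ and $t$ restricted to
$\{1,1/2,1/3,\ldots\}$.

Fix $r\in(p,1)$ and put $V\defeq\pi^{-r}$. For $G\in\cC$ and for $G=V$, decompose
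\begin{equation}
\begin{split}
  (G-PG)(R_k,X_k)={}&\big[G(R_k,X_k)-G(R_{k+1},X_{k+1})\big]\\
  &+\big[G(R_{k+1},X_{k+1})-G(R_k,X_{k+1})\big]\\
  &+\big[G(R_k,X_{k+1})-PG(R_k,X_k)\big].
\end{split}
\label{eq:decomposition}
\end{equation}
The first bracket telescopes, and its partial sums are bounded above because $G$
is bounded below. The second vanishes if $G=V$; if $G\in\cC$, it tends to zero by
\eqref{eq:slow} and uniform continuity on $\Sp$. The third is a martingale
difference. It is bounded if $G\in\cC$, and if $G=V$ it is bounded in $L^s$ for
$1<s<1/r$, by \eqref{eq:moments}. In both cases,
\begin{equation}
  \av{G-PG}\le0.
  \label{eq:coboundary}
\end{equation}

Since $\kappa V\le V-PV+b$, this gives $\av{V}\le b/\kappa$. Consequently,
\begin{equation}
  \av{\ind{K_t^c}}\le t^{r}b/\kappa
  \qquad\text{and}\qquad
  \av{\pi^{-p}\ind{K_t^c}}\le t^{r-p}b/\kappa.
  \label{eq:tails}
\end{equation}

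Let $F\in\cC$ be centred, with $|F|\le1$. For small $t$, Proposition
\ref{prop:key} applies with $K=K_t$, and \eqref{eq:coboundary} and
\eqref{eq:tails} yield $\av{F}\le6\epsilon+\epsilon^{-1}t^rb/\kappa$. Letting
$t\to0$ and then $\epsilon\to0$, we get $\av{F}\le0$. The same holds for $-F$,
which proves \eqref{eq:slln} for every bounded $f$.

For a general $f$, the function $f\ind{K_t}$ is bounded. By \eqref{eq:tails} and
$\pi(V)<\infty$, both $\av{|f|\ind{K_t^c}}$ and $\pi(|f|\ind{K_t^c})$ tend to zero
with $t$. This proves \eqref{eq:slln}.
\end{proof}

Theorem \ref{th:convergence} follows from the same two inequalities, averaged over
shorter time windows; see Appendix \ref{app:convergence}.

\section{Discussion}

The proof separates two matters which geometric ergodicity handles together.
Proposition \ref{prop:key} identifies the limit of the averages and needs no tail
condition. Proposition \ref{prop:drift} only keeps mass from escaping. Indeed,
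taking for $K$ the part of $\X$ in a large ball gives the following for
\emph{every} bounded target density: under Assumption \ref{a:proposal} and
$\eta_n\to0$, each bounded $f$ satisfies \eqref{eq:slln} almost surely on the part
of $\Omega_0$ where the empirical measures are tight. Moreover, the rule (R3)
enters the proof of Theorem \ref{th:slln} only through \eqref{eq:slow}, so the
argument applies to other adaptation rules too.

The method gives no rate of convergence and no central limit theorem. For these,
the Poisson equation remains the natural tool \cite{am,lv}. As in \cite{ram}, the
results concern the event $\Omega_0$, and we do not address whether
$\P(\Omega_0)=1$.

\appendix

\section{Drift of the Metropolis kernels}
\label{app:drift}

The function $\pi^{-r}$, and the comparison of an inward cone with a thin shell
around a contour, are from \cite{rt,jh}; versions uniform in the proposal appear
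in \cite{am,sv}. Here the shell is handled by one integration along chords.

\begin{proof}[Proof of Proposition \ref{prop:drift}]
In case (ii) of Assumption \ref{a:target}, the radial derivative of $\log\pi$ is
below $-1$ outside a ball, so $\pi(x)\le Ce^{-\|x\|}$. Thus in both cases $\pi$
and $K_t$ are bounded, and $\pi(V)=\int\pi(x)^{1-r}\ud x<\infty$.

Fix $x\in\X$ and put $\rho(z)\defeq\pi(x+z)/\pi(x)$. By \eqref{eq:kernel},
\[
  \frac{P_RV(x)}{V(x)}-1
  =\int_{\rho>0}\min\{1,\rho\}(\rho^{-r}-1)q_R
  \le\int_{\rho\le1}\rho^{1-r}q_R-(1-2^{-r})\int_{\rho\ge2}q_R.
\]
In particular, $P_RV\le2V\le2t^{-r}$ on $K_t$. It is therefore enough to find
$t>0$ and $\kappa\in(0,1)$ such that the right-hand side is at most $-\kappa$
whenever $\pi(x)<t$ and $R\in\Sp$. This is vacuous if $\inf_\X\pi>0$. Otherwise,
by (Q1), it follows from two claims about the limit $\pi(x)\to0$:
\begin{enumerate}[(a)]
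\item for every $L$, we have $\int_{\|z\|\le L,\,\rho\le1}\rho^{1-r}\ud z\to0$;
\item for some $L$, the volume of $\{\|z\|\le L,\,\rho\ge2\}$ stays bounded away
  from zero.
\end{enumerate}

In case (i), the integral in (a) is at most the volume of
$\{y\in\X:\pi(y)\le\pi(x)\}$. This tends to zero, as $\X$ has finite volume. If
$L$ is the diameter of $\X$, the volume in (b) tends to that of $\X$.

In case (ii), $\pi(x)\to0$ forces $\|x\|\to\infty$. Write $\ell\defeq\log\pi$ and
$\hat y\defeq y/\|y\|$. By assumption, $\|\nabla\ell(y)\|\to\infty$ as
$\|y\|\to\infty$, and there is $\delta>0$ with
$-\hat y\cdot\nabla\ell(y)\ge3\delta\|\nabla\ell(y)\|$ for large $\|y\|$. Fix $L$.
For large $\|x\|$, all points $y=x+z$ with $\|z\|\le L$ satisfy
$\|\hat y-\hat x\|\le\delta$. For these $z$, and for every unit vector $v$ with
$\|v+\hat x\|\le\delta$, it follows that
\[
  v\cdot\nabla\log\rho(z)\ge\lambda_x
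  \defeq\delta\inf_{\|y-x\|\le L}\|\nabla\ell(y)\|\to\infty.
\]
With $L=2$, this gives $\rho(sv)\ge e^{\lambda_x}$ for $1\le s\le2$. The points
$sv$ fill a set whose volume is positive and independent of $x$, which proves (b).

For (a), traverse any chord of the ball $\{\|z\|\le L\}$ in the direction
$-\hat x$. Along it $\rho'\ge\lambda_x\rho>0$, so
\[
  \int_{\rho\le1}\rho^{1-r}\,\ud s
  \le\frac1{\lambda_x}\int_{\rho\le1}\rho^{-r}\rho'\,\ud s
  \le\frac1{(1-r)\lambda_x}.
\]
Integrating over these parallel chords proves (a).
\end{proof}

\section{Proof of convergence of the adaptation}
\label{app:convergence}

The step sizes allowed in \cite{ram} need not be square summable; an example is
$\eta_n=\log^{-2}(n+2)$. We therefore use exponential bounds, as is usual in
stochastic approximation with $\eta_n\log n\to0$ \cite{benaim}. The
supermartingale in Step 1 is of the kind used by Donsker and Varadhan \cite{dv},
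and the Lyapunov function in Step 2 is that of \cite{ram}.

For a bounded real sequence $(\xi_k)$, let $M(\xi_k)$ be the infimum of the
numbers $a$ such that, for some $C>0$ and all large $m$,
\[
  \sup_{n\ge m}\sum_{k=m}^n(\xi_k-a)\le C\log m.
\]
Like an upper average, $M$ is monotone, subadditive and positively homogeneous.
It satisfies $M(\xi_k)\le\limsup_k\xi_k$, and $M(\xi_k)\le0$ if the partial sums
of $(\xi_k)$ are bounded.

\begin{proof}[Proof of Theorem \ref{th:convergence}]
We continue with the constrained process of Section \ref{sec:reduction}.

\emph{Step 1: $M(F(R_k,X_k))\le0$ almost surely for each centred $F\in\cC$.}
Suppose that $W_k>0$ is $\cF_k$-measurable, that $\zeta_k$ is
$\cF_{k+1}$-measurable and uniformly bounded, and that
\begin{equation}
  \sup_k\E W_k<\infty,\qquad
  \E\big[W_{k+1}e^{\zeta_k}\,\big|\,\cF_k\big]\le W_k.
  \label{eq:super}
\end{equation}
Suppose also that $W_k\ge1$. Then $W_n\exp(\sum_{m\le k<n}\zeta_k)$, $n\ge m$, is
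a positive supermartingale. By the maximal inequality, it ever exceeds $m^2$ with
probability at most $m^{-2}\E W_m$. The Borel--Cantelli lemma gives
$M(\zeta_k)\le0$ almost surely. We apply this twice.

First, let $D_{k+1}$ be martingale differences with $|D_{k+1}|\le1$, and let
$\theta\in(0,1]$. Since $e^y\le1+y+y^2$ for $|y|\le1$, \eqref{eq:super} holds with
$W_k=1$ and $\zeta_k=\theta D_{k+1}-\theta^2$. Thus $M(D_{k+1})\le\theta$. Letting
$\theta\to0$ and rescaling, we get $M(D_{k+1})\le0$ for all uniformly bounded
martingale differences. By \eqref{eq:decomposition},
\[
  M\big((G-PG)(R_k,X_k)\big)\le0\qquad\text{for each }G\in\cC.
\]

Second, let $V=\pi^{-1/2}$ and $t\in(0,1]$, and take $W_k=t^{-1/2}+V(X_k)$ and
$\zeta_k=(\kappa V(X_k)-b)/W_k$. By \eqref{eq:drift},
$\E[W_{k+1}\mid\cF_k]\le W_k(1-\zeta_k)\le W_ke^{-\zeta_k}$. Together with
\eqref{eq:moments}, this gives \eqref{eq:super}. As
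$\zeta_k\ge\frac\kappa2\ind{K_t^c}(X_k)-b\sqrt t$, we obtain
\[
  M\big(\ind{K_t^c}(X_k)\big)\le2b\sqrt t/\kappa.
\]
Now rescale $F$ so that $|F|\le1$, apply $M$ to \eqref{eq:key} with $K=K_t$, and
let $t\to0$ and then $\epsilon\to0$.

\emph{Step 2: a scalar recursion.} Define
\[
  \tau_R(z)\defeq\frac{z^TR_*^{-1}z}{z^TR^{-1}z}-1,\qquad
  \xi_k\defeq(\alpha_{k+1}-\alpha_*)\,\tau_{R_k}(S_kU_{k+1}).
\]
Then $\E[\xi_k\mid\cF_k]=\Phi(R_k,X_k)$, where
\[
  \Phi(R,x)\defeq\int\big(\alpha(x,x+z)-\alpha_*\big)\tau_R(z)q_R(z)\,\ud z.
\]
The function $\tau_R(z)$ depends on $z$ only through $z/\|z\|$, so it is bounded,
and continuous in $R\in\Sp$ uniformly in $z$. By (Q2), $\Phi\in\cC$. Also
$\pi(\Phi(R,\cdot))=\phi(R)$, the function of Theorem \ref{th:stable}. Hence $\phi$
is continuous on $\Sp$, and $\Phi-\phi$ is centred. Step 1, applied to $\Phi-\phi$
and to the martingale differences $\xi_k-\Phi(R_k,X_k)$, gives
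$M(\xi_k-\phi(R_k))\le0$ almost surely.

Fix a path on which this holds and on which the constraint is never active. Let
\[
  w(R)\defeq\trace(R_*^{-1}R)-\log\det(R_*^{-1}R)-d.
\]
This is the sum of $\lambda-\log\lambda-1$ over the eigenvalues $\lambda$ of
$R_*^{-1/2}RR_*^{-1/2}$. Thus $w\ge0$, $w(R_*)=0$, and it suffices to show that
$w(R_n)\to0$. With $\beta_k\defeq\eta_{k+1}(\alpha_{k+1}-\alpha_*)\in[-\alpha_*,1]$,
the update \eqref{eq:update} gives
\[
  w(R_{k+1})-w(R_k)=\eta_{k+1}\xi_k+\beta_k-\log(1+\beta_k)
  =\eta_{k+1}\big(\phi(R_k)+e_k\big),
\]
where $e_k=\xi_k-\phi(R_k)+O(\eta_{k+1})$. In particular, $M(e_k)\le0$.

\emph{Step 3: conclusion.} Fix $\delta>0$. By Theorem \ref{th:stable}\,(ii) and
compactness, there is $\epsilon>0$ with $\phi\le-2\epsilon$ on
$\{R\in\Sp:w(R)\ge\delta\}$. The step sizes are non-increasing, so summation by
parts gives, for large $m$ and all $n\ge m$,
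\[
  \sum_{k=m}^n\eta_{k+1}(e_k-\epsilon)
  \le\eta_{m+1}\max_{m\le l\le n}\sum_{k=m}^l(e_k-\epsilon)
  \le C\eta_m\log m.
\]
Therefore, if $w(R_k)\ge\delta$ for $m\le k\le n$, then
\[
  w(R_{n+1})\le w(R_m)+C\eta_m\log m-\epsilon\sum_{k=m}^n\eta_{k+1}.
\]
Since $w\ge0$ and $\sum_k\eta_k=\infty$, we have $w(R_k)<\delta$ infinitely often.
An excursion to $[\delta,\infty)$ which begins at time $m$ starts from
$w(R_m)\le\delta+O(\eta_m)$, and so it stays below $\delta+O(\eta_m\log m)$. Hence
$\limsup_nw(R_n)\le\delta$, and $\delta$ was arbitrary.
\end{proof}

\end{document}
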